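# A Few Small Itemsets, Any Margins: Provable Randomization for Iterative Data Mining

Claude

*Autonomous unpublished manuscript*

## Abstract

To decide whether a new pattern is explained by earlier ones, one compares the data with random datasets that share its row margins, column margins and known itemset frequencies. Hanhijärvi et al. showed that generating such datasets is intractable in general, and proposed a Metropolis heuristic for a modest number of small itemsets.

We give an algorithm with a guarantee in that regime, for arbitrary margins. For an $m\times n$ dataset and itemsets of total size $s$, it samples within total variation distance $\varepsilon$ in time $\exp\big((s+\log(mn/\varepsilon))^{O(1)}\big)$. It also handles soft constraints, preserves any given clustering, and computes itemset $p$-values with small relative error. Exponential dependence on $s$ is necessary under the randomized exponential time hypothesis. The main tool is a counting theorem: when the row sums are close together, the number of 0–1 matrices with given margins is essentially determined by a few of their power sums, however irregular the columns are.

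## 1 Introduction

Iterative data mining needs a null model that remembers what the analyst has learned. Hanhijärvi et al. [10] proposed the uniform distribution on datasets having the observed margins and the observed frequencies of the itemsets found so far.

Their hardness proof uses more itemsets than there are columns, whereas their iterative experiment uses ten itemsets of size two or three. This leaves a basic question. Can the null model be sampled when the data is large and irregular, but the analyst knows only a few things about it?

We show that it can, in quasi-polynomial time, whenever the itemsets have polylogarithmic total size. We know of no earlier subexponential guarantee for arbitrary margins, even for one itemset of size three.

**Example.** Consider the dataset

$$
\begin{array}{cc|ccccc}
1&1&1&0&0&0&0\\
0&0&0&1&1&0&0\\
0&0&0&0&0&1&1
\end{array}
$$

and preserve its margins and the frequency of the itemset $\{1,2\}$. No swap moves this pair to another row without separating it. Placing the pair in a uniformly random row is also wrong. The three placements leave row sums $(1,2,2)$, $(3,0,2)$ and $(3,2,0)$, which have 30, 10 and 10 completions.

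Each placement of the constrained columns must therefore be weighted by its number of completions. In general there are exponentially many placements, and their weights do not factor over rows. We show that a short summary of a placement captures enough of its weight for rejection sampling.

**Contents of the paper.** Section 2 fixes notation, and Section 3 states the problems. Section 4 states the theorems and proves the structural results. Section 5 gives the algorithm, and Section 6 concludes.

**Related work.** Swap randomization was brought to data mining by Gionis et al. [8]. With margins alone, polynomial-time sampling and approximate counting follow from the work of Jerrum, Sinclair and Vigoda [12]. Fu, Qin and Wang [7] proved that the swap chain itself mixes rapidly. Exact counting is #P-complete [14].

Additional constraints are less well understood. Preti et al. [16] show that moves of bounded size fail to connect the matrices with given margins and butterfly count. Maximum entropy models [6] impose constraints only in expectation. The recent algorithms for common bases of two matroids (see [4]) do not directly apply, since an itemset can force several cells of a row to change together.

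The closest counting results are the asymptotic formulas of Canfield, Greenhill and McKay [3] and Liebenau and Wormald [13]. Outside the sparse range, these require both margins to be nearly regular. We compare counts without finding a formula, which lets us treat highly irregular columns. Combining degree switchings with a contraction is an idea we take from [13]. Stable polynomials were applied to contingency tables in [2]. Daskalakis and Papadimitriou [5] used moment matching with dynamic programming for sums of independent indicators.

## 2 Preliminaries

### 2.1 Notation

Let $D$ be an $m\times n$ 0–1 dataset. An *itemset* $X$ is a nonempty set of columns, and $\mathrm{fr}(D;X)$ counts the rows with ones throughout $X$. The *size* of a family $\mathcal F$ is $s=\sum_{X\in\mathcal F}|X|$.

Throughout, $L$ is an integer that exceeds a sufficiently large absolute constant and satisfies $mn\le e^L$. All matrices have at most $m$ rows and $n$ columns. We write $C$ for absolute constants and put $\eta=e^{-L^2/4}$.

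A *margin pair* $(\mu;b)$ with $N$ rows consists of $\mu\in\mathbb Z^N$ and integers $0\le b_j\le N$ with the same total. Let $f(\mu;b)$, or $f(\mu)$, count the 0–1 matrices with row sums $\mu$ and column sums $b$. The pair is *feasible* if $f>0$, and expectations then refer to a uniformly random such matrix $B$. Its *width* is $\max_i\mu_i-\min_i\mu_i$.

For distinct rows $i,k$, let $T_{ik}$ count the columns with a one in row $i$ and a zero in row $k$. Put $H_{ik}=T_{ik}+T_{ki}$, and note that $T_{ik}-T_{ki}=\mu_i-\mu_k$. In every matrix with column sums $b$, the average of the $T_{ik}$ is

$$
\tau=\tau(b)=\sum_j\frac{b_j(N-b_j)}{N(N-1)}.
$$

### 2.2 Moves

A *move from $i$ to $k$* replaces $\mu$ by $\mu'=\mu-e_i+e_k$. On a matrix it can be performed in $T_{ik}$ ways, by shifting a one within a column. It can then be undone in $T_{ki}+1$ ways. Double counting gives, for any function $G$,

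$$
\sum_{B':\,T_{ki}(B')\ge1}G(B')=\sum_B W(B)\bar G(B),\qquad
W=\frac{T_{ik}}{T_{ki}+1}=1+\frac{\mu_i-\mu_k-1}{T_{ki}+1}.\tag{1}
$$

Here $B$ and $B'$ have row sums $\mu$ and $\mu'$, and $\bar G(B)$ averages $G$ over the results of the move.

The move is *balancing* if $\mu_i>\mu_k$. Then $W\ge1$, so $f(\mu')\ge f(\mu)$.

It is *spreading* if $\mu_i\le\mu_k+1$. Then $0\le W\le1$ and every $B'$ occurs in (1), so $f(\mu')=f(\mu)\,\mathbb EW$. Either a move or its reverse is spreading.

For simultaneous moves on disjoint pairs of rows, the same count gives $f(\mu')\ge f(\mu)\,\mathbb E\prod W$.

### 2.3 Known Results

**Margins only** [12]. One can estimate $f(\mu;b)$ within a factor $1\pm\delta$, with failure probability $\delta'$, in time polynomial in $mn$, $1/\delta$ and $\log(1/\delta')$. One can also sample a matrix with these margins within total variation distance $\delta$ of uniform.

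**Stability** [1]. A real polynomial is *stable* if it is identically zero or has no root with all coordinates in the open upper half-plane. The elementary symmetric polynomials $\sigma_k$ are stable. Stability is preserved by products, differentiation and setting a variable to zero, and hence by taking a coefficient in one variable.

**Covering** [15, Proposition 2.2]. Suppose a random set of fixed size has a stable generating polynomial. Condition on the membership of some elements, and take one further element. The two laws given its presence and its absence can be coupled so that the sets differ by one exchange.

**Steinitz lemma** [9]. Vectors of norm at most one that sum to zero in a $d$-dimensional normed space can be ordered so that every partial sum has norm at most $d$.

## 3 Problem Statement

We combine the specific problems of [10] into one. Let

$$h_{\mathcal F}(D,\hat D)=\sum_{X\in\mathcal F}|\mathrm{fr}(D;X)-\mathrm{fr}(\hat D;X)|.$$

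**Problem 1 (ItemsetClusterMargins).** *Given $D$, a family $\mathcal F$, a partition of the rows into clusters and $w\in(0,\infty]$, consider the datasets with the same row margins as $D$ and the same column sums within each cluster. Generate one with probability proportional to $\exp\{-wh_{\mathcal F}(D,\hat D)\}$.*

A finite $w$ is a rational of polynomial bit length, and $w=\infty$ means exact frequencies. With one cluster, this is ItemsetMargins for $w=\infty$ and ItemsetMarginsSoft otherwise. With $\mathcal F=\emptyset$ it is ClusterMargins, since the center of a 0–1 cluster determines its variance.

**Problem 2 (ItemsetPValue).** *Given also an itemset $X$, compute the probability that $\mathrm{fr}(\hat D;X)\ge\mathrm{fr}(D;X)$.*

In Problem 2 we include $|X|$ in $s$.

## 4 Complexity Results

Our main result makes no assumption on the margins, the clustering or $w$.

**Theorem 1.** *For $0<\varepsilon\le1/2$, Problem 1 can be solved within total variation distance $\varepsilon$ in time*

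$$\exp\!\big(O\big((s+\log(mn/\varepsilon))^{16}\big)\big).$$

*In the same time, Problem 2 can be solved within a factor $1\pm\varepsilon$ with probability at least $1-\varepsilon$.*

The restriction on $s$ cannot be removed.

**Theorem 2.** *Fix $\gamma>0$, and consider ItemsetMargins with $s\le(mn)^\gamma$ and $\varepsilon=1/4$. A polynomial-time sampler implies $\mathbf{RP}=\mathbf{NP}$. A sampler running in time $2^{o(s)}(mn)^{O(1)}$ contradicts the randomized exponential time hypothesis.*

Thus time $\exp((mn)^{o(1)})$ suffices for $s=(mn)^{o(1)}$. Under that hypothesis, it does not suffice for $s=(mn)^\gamma$.

Theorem 1 rests on the following comparison.

**Theorem 3.** *Let $(\mu;b)$ and $(\mu';b)$ be margin pairs with $N\ge L^2$ rows and $\|\mu-\mu'\|_\infty\le L$. Suppose all entries of $\mu$ and $\mu'$ lie in an interval of length $\lambda\ge1$, and $\tau(b)\ge L^8\lambda$. If*

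$$\sum_i\mu_i^{\,p}=\sum_i(\mu_i')^p\qquad(1\le p\le L+1),$$

*then both pairs are feasible and $|\log f(\mu)-\log f(\mu')|\le L^{-2}$.*

We prove Theorem 3 through four lemmas, and then apply it to arbitrary margins. The proof of Theorem 1 is completed in Section 5.

### 4.1 Two Rows

The first lemma locates $T_{ik}$.

**Lemma 4.** *Let $(\mu;b)$ have width at most $\Delta$.*

*(a) If it is feasible, then $|\mathbb EH_{ik}-\mathbb EH_{il}|\le|\mu_k-\mu_l|$ and $|\mathbb ET_{ik}-\tau|\le2\Delta$.*

*(b) If $\tau>2\Delta$, it is feasible.*

*(c) If it is feasible, then $|T_{ik}-\mathbb ET_{ik}|\le CL(\sqrt{\mathbb EH_{ik}}+L)$ except with probability $e^{-L^2}$.*

*Proof.* (a) Condition on all rows except $k,l$. In each of the $H_{kl}$ columns where these rows differ, $B_{kj}-B_{lj}$ has mean $(\mu_k-\mu_l)/H_{kl}$. The first claim follows from

$$H_{ik}-H_{il}=\sum_j(1-2B_{ij})(B_{kj}-B_{lj}).$$

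Applying it twice puts every $\mathbb EH_{ik}$ within $2\Delta$ of the average $2\tau$. Now use $2T_{ik}=H_{ik}+\mu_i-\mu_k$.

(b) Balancing any matrix with column sums $b$ shows that the row vectors of width at most one are feasible. The vector $\mu$ reduces to one of these by moves that do not increase the width. Reverse these moves. Each step preserves feasibility, because $\mathbb ET_{ik}>0$ by (a).

(c) Take the coefficient of $\prod_{l\ne i,k}\xi_l^{\mu_l}$ in $\prod_j\sigma_{b_j}(\xi)$. This is the stable polynomial

$$
F(\xi_i,\xi_k)=\sum_t\omega_t(\xi_i\xi_k)^t(\xi_i+\xi_k)^{\mu_i+\mu_k-2t},\tag{2}
$$

where $\omega_t$ counts the fillings of the other rows that leave $t$ columns needing two ones and the others needing zero or one.

Being stable and homogeneous with nonnegative coefficients, $F$ is a product of linear forms with nonnegative coefficients. By symmetry, the forms not proportional to $\xi_i+\xi_k$ pair up as

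$$(\alpha\xi_i+\beta\xi_k)(\beta\xi_i+\alpha\xi_k)=\alpha\beta(\xi_i+\xi_k)^2+(\alpha-\beta)^2\xi_i\xi_k.$$

Hence $\sum_t\omega_tu^t$ has only real roots. Reindex by $y=\lfloor(\mu_i+\mu_k)/2\rfloor-t$. Newton's inequalities show that $y!\,\omega_t$ is log-concave in $y$, with no internal zeros.

Put $d=|\mu_i-\mu_k|$ and $Y=\lfloor H_{ik}/2\rfloor$, so that $T_{ik}-Y$ is constant. With $v=y-\lfloor d/2\rfloor\ge0$,

$$
\mathbb P(Y=y)\propto\omega_t\binom{2v+d}{v}=\frac{u_y}{2v+d+1},\qquad
u_y=\omega_t\frac{(2v+d+1)!}{v!\,(v+d)!}.
$$

The factorial quotient has successive ratios

$$\Big(1+\frac1{2v+d+2}\Big)\Big(4+\frac{d^2}{(v+1)(v+d+1)}\Big),$$

which decrease. So $y!\,u_y$ is log-concave.

Let $y_0$ maximize $u_y$. Then $u_{y+1}/u_y\le(y_0+1)/(y+1)$ for $y\ge y_0$, and $u_{y-1}/u_y\le y/y_0$ for $1\le y\le y_0$. Therefore

$$\mathbb P(Y=y_0\pm j)\le(n+1)\exp\Big(-\frac{j(j-1)}{2(y_0+j)}\Big).$$

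Summing, $|Y-y_0|\le3L\sqrt{y_0}+10L^2$ except with probability $e^{-L^2}$. Consequently $|\mathbb EY-y_0|\le3L\sqrt{y_0}+11L^2$ and $\sqrt{y_0}\le\sqrt{\mathbb EY}+CL$, which proves (c). ∎

Call a margin pair *$\Delta$-loose* if it has at least $L^2$ rows, its width is at most $\Delta$, and $\Delta\ge L^2$ and $\tau\ge L^5\Delta$.

The following consequences of Lemma 4 hold even with width $2\Delta$ and $\tau\ge L^5\Delta/2$. The pair is feasible. Call a matrix *typical* if every $T_{ik}$ satisfies the bound in (c). This fails with probability at most $e^{2L-L^2}$. In a typical matrix, every $T_{ik}$ is at least $(1-L^{-2})\tau$.

For a spreading move, $W$ therefore agrees on typical matrices with a $[0,1]$-valued function of $T_{ki}$ whose Lipschitz constant is at most $C\Delta/\tau^2$. Writing $\mathrm{sd}$ for standard deviation, we obtain

$$
\mathrm{sd}(T_{ik})\le CL\sqrt\tau,\qquad
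\mathrm{sd}(W)\le CL\Delta\tau^{-3/2},\qquad
\mathbb EW\ge1-CL^{-5}.\tag{3}
$$

In particular, a move between two such pairs changes $\log f$ by at most $CL^{-5}$.

### 4.2 Four Rows

We next show that disjoint moves barely interact. This requires two couplings.

**Lemma 5.** *(a) Condition a row of $B$ on some of its entries, and take another entry that can have either value. The two resulting laws of the row can be coupled to differ by relocating a single one.*

*(b) If $(\mu;b)$ and $(\mu+e_z;b+e_j)$ are feasible, the supports $S,S'$ of their $j$th columns can be coupled so that $S'=S\cup\{I\}$ for some $I\notin S$.*

*Proof.* Put $P=\prod_{l\ne j}\sigma_{b_l}(\xi)$. The coefficient of $\xi^{\mu+e_z}$ in $P\cdot(\xi_z+\zeta_0)\prod_i(\xi_i+\zeta_i)$ is

$$
\sum_S\Big([\xi^{\mu-1_S}]P+\zeta_0\,[\xi^{\mu+e_z-1_S}]P\Big)\prod_{i\notin S}\zeta_i.
$$

It is stable and homogeneous. Covering for the element $0$ gives (b). Setting $\zeta_0=0$ shows that the zero set of a column has a stable generating polynomial. Covering and transposition give (a). ∎

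**Lemma 6.** *Let $(\mu;b)$ be $\Delta$-loose with $N$ rows. If the vectors $\alpha,\beta$ are moves on disjoint pairs of rows, then*

$$
\left|\log\frac{f(\mu+\alpha+\beta)f(\mu)}{f(\mu+\alpha)f(\mu+\beta)}\right|\le\frac{C}{L^{10}\Delta N}.
$$

*Proof.* For $0\le\ell\le10L$, let $\mathcal S_\ell$ consist of all margin pairs with at least $N-\ell$ rows, width at most $\Delta+2\ell$, and $\tau\ge(1-L^{-2})^\ell L^5\Delta$. These classes are nested, and their members are feasible and satisfy (3).

Each of the following operations takes $\mathcal S_\ell$ into $\mathcal S_{\ell+1}$: a move, adding one to a row sum and a column sum, and deleting a column with arbitrary content. Deleting one or two rows of a typical matrix leads into $\mathcal S_{\ell+2}$, because the new $\tau$ is an average of old values $T_{ik}$.

A *test function* is $G=g(T_{xy})$ with $g$ 1-Lipschitz. Call $x,y$ the *marked* rows. Define three suprema over $\mathcal S_\ell$:

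- $h_\ell$, of the left side of the lemma;
- $\iota_\ell$, of the absolute change in $\mathbb EG$ under a move between unmarked rows;
- $\kappa_\ell$, of the absolute change in $\mathbb EG$ on passing to a margin pair $(\mu+e_z;b+e_j)$ with $z$ unmarked.

We bound these in terms of one another.

*Step 1: bounding $h$.* Replacing $(\mu,\alpha)$ by $(\mu+\alpha,-\alpha)$ if necessary, assume that $\alpha$ is spreading. The logarithm in the lemma is then $\log\mathbb E_{\mu+\beta}W-\log\mathbb E_\mu W$. The Lipschitz description of $W$ gives

$$h_\ell\le CL^{-10}\Delta^{-1}\iota_{\ell+1}+\eta.\tag{4}$$

*Step 2: bounding $\iota$.* Consider a move between unmarked rows $i,k$. After reversing it if necessary, it is spreading and starts in $\mathcal S_{\ell+1}$. By (1), it changes $\mathbb EG$ by $\mathrm{Cov}(G,W)/\mathbb EW$. Since $W$ depends only on rows $i,k$, we may replace $G$ by $G^*=\mathbb E[G\mid\text{rows }i,k]$.

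Expose row $i$ and then row $k$, one entry at a time. Call a completion of the current row *good* if deleting it, and row $i$ if already exposed, leaves a pair in $\mathcal S_{\ell+3}$. Typical matrices give good completions.

Two good completions that differ by relocating a one leave pairs $(\nu;b^1)$ and $(\nu;b^2)$ with $b^1+e_j=b^2+e_l$. Compare both with $(\nu+e_z;b^1+e_j)$ for an unmarked $z$. Their conditional means of $G$ then differ by at most $2\kappa_{\ell+3}$.

Suppose the next entry is one with conditional probability $p$. Let $\gamma_0,\gamma_1$ be the probabilities of a bad completion given its two values. By Lemma 5(a), the two conditional means of $G$ differ by at most $2\kappa_{\ell+3}+n(\gamma_0+\gamma_1)$. Also,

$$p(1-p)(\gamma_0+\gamma_1)^2\le2\big((1-p)\gamma_0+p\gamma_1\big).$$

Summing the variances of the martingale increments gives

$$\mathrm{Var}\,G^*\le8\kappa_{\ell+3}^2\sum_j(\mathrm{Var}\,B_{ij}+\mathrm{Var}\,B_{kj})+\eta^2.$$

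Column averages are constant, so Jensen's inequality gives $\sum_j\mathrm{Var}\,B_{ij}\le\max_l\mathbb EH_{il}\le3\tau$, and likewise for $k$. Cauchy–Schwarz and (3) now yield

$$\iota_\ell\le CL^{-4}\kappa_{\ell+3}+\eta.\tag{5}$$

*Step 3: bounding $\kappa$.* Couple column $j$ by Lemma 5(b), and put $p_i=\mathbb P(I=i)$. Deleting the column leaves row sums $\nu=\mu-1_S$ and $\nu'=\nu+e_z-e_I$, with the same column sums $b^-$.

If $I$ is unmarked, the conditional means of $G$ differ by at most $\iota_{\ell+1}$. If $I$ is marked, they differ by at most 3. Indeed, column $j$ contributes at most one, and by (1) and (3) the move contributes at most $1+\mathrm{sd}(G)\,\mathrm{sd}(W)/\mathbb EW\le2$. So $\mathbb EG$ changes by at most $\iota_{\ell+1}+3(p_x+p_y)$.

To bound $p_x$, choose $k\notin\{x,z\}$ with $p_k\le3/N$. Put $R(\nu)=f(\nu+e_x-e_k;b^-)/f(\nu;b^-)$. Every support of the right size has positive probability, so exchanging $x$ and $k$ gives

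$$\mathbb P(x\in S)-\mathbb P(k\in S)=\mathbb E\big[1_{\{x\in S,\,k\notin S\}}(1-R(\nu))\big].$$

Subtract this from the same identity for $S',\nu'$. The left side becomes $p_x-p_k$. On the right, $|1-R|\le1/6$ by (3). If $I\notin\{x,k\}$, the indicators agree and $|R(\nu')-R(\nu)|\le2h_{\ell+1}$. Thus

$$p_x-p_k\le(p_x+p_k)/3+2h_{\ell+1},$$

and $p_x\le6/N+3h_{\ell+1}$. The same holds for $p_y$. With (4),

$$\kappa_\ell\le2\iota_{\ell+2}+C/N.\tag{6}$$

Together, (5) and (6) give $\iota_\ell\le\iota_{\ell+5}/3+1/(2N)$. Iterate $L$ times and use the trivial bound $\iota_\ell\le n$. This gives $\iota_1\le2/N$, and (4) finishes the proof. ∎

### 4.3 Power Sums

The last ingredient of Theorem 3 is that $\log f$ is almost polynomial when only two rows vary.

**Lemma 7.** *Let $(\mu;b)$ be $\Delta$-loose, and let $x\ne y$ be rows. On the integers $|u|\le\Delta$, the function $\log f(\mu+u(e_x-e_y))$ is within $e^{-3L}$ of a real polynomial of degree at most $L$.*

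*Proof.* Release the sums of rows $x,y$, keeping all other margins. Let $Y$ be half their difference in a uniformly random matrix. The counts in question are proportional to $\mathbb P(Y=v)$, where $v=u+(\mu_x-\mu_y)/2$. By the factorization of (2), $Y$ is a centered sum of independent Bernoulli variables.

Its variance is $V=\mathbb EH_{xy}/4\le n$. The present law of $H_{xy}$ arises from its law at the most even split by reweighting with $2^H/\binom H{\lfloor H/2\rfloor}\in[1,n+1]$. At that split, typical matrices have $H_{xy}\ge\tau$. Hence $V\ge\tau/8\ge L^7/8$, and the relevant $v$ satisfy $|v|\le2\Delta\le16V/L^5$.

The function $\Lambda(\theta)=\log\mathbb Ee^{\theta Y}$ is analytic for $|\theta|\le1/2$. Summing over the Bernoulli variables gives $|\Lambda'''|\le CV$ there. Define the entire function

$$J(v)=\frac1{2\pi\mathrm i}\int_{-\mathrm i/L}^{\mathrm i/L}e^{\Lambda(\theta)-v\theta}\,d\theta.$$

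For complex $|v|\le V/L^3$, Rouché's theorem gives $\theta_v$ with $\Lambda'(\theta_v)=v$ and $|\theta_v|\le2/L^3$. Put $\Psi=\Lambda(\theta_v)-v\theta_v$, so $|\Psi|\le CV/L^6$.

Shift the contour to $\theta_v+\mathrm i\phi$ with $|\phi|\le1/L$. There the exponent is $\Psi-(1+O(1/L))V\phi^2/2$. On the two connecting segments its real part is at most $-V/(3L^2)$. Therefore

$$J(v)=\frac{e^{\Psi}}{\sqrt{2\pi V}}\,(1+O(1/L)).$$

So $J$ has no zeros in this disc, and $\big|\log|J|\big|\le V$. It is positive on the real diameter. By the Borel–Carathéodory inequality, the Taylor coefficient of $\log J$ of order $p\ge1$ has modulus at most $4V(L^3/V)^p$. On $|v|\le16V/L^5$, truncation at degree $L$ thus has error at most $8V(16/L^2)^{L+1}\le e^{-4L}$.

Finally, $|\mathbb Ee^{\mathrm i\phi Y}|\le e^{-V(1-\cos\phi)}$. At the relevant $v$, Fourier inversion gives

$$|\mathbb P(Y=v)-J(v)|\le e^{-V/(3L^2)}\le e^{-L^2}J(v).\qquad∎$$

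*Proof of Theorem 3.* Put $\Delta=L^3\lambda$. Let $\mathcal I$ be the integers in the given interval enlarged by $2L^2$ on each side. Every row vector below has width at most $3(\lambda+4L^2)+4\le\Delta$, and so is $\Delta$-loose. Let $h=C/(L^{10}\Delta N)$ be the bound of Lemma 6.

We first build a path from $\mu$ to $\mu'$ along which the power sums stay nearly fixed. Let $\mathcal P$ be the polynomials of degree at most $L$, with the supremum norm on $\mathcal I$. For $\nu\in\mathcal I^N$ define the linear functional

$$U_\nu(p)=\sum_i\sum_{u=\mu_i}^{\nu_i-1}p(u)\qquad(p\in\mathcal P),$$

where the inner sum means $-\sum_{u=\nu_i}^{\mu_i-1}p(u)$ if $\nu_i<\mu_i$.

Equality of the power sums gives $U_{\mu'}=0$. This functional is a sum of $N$ terms, one per row, each of norm at most $L$. By the Steinitz lemma, order the rows so that the partial sums have norm at most $L(L+1)$.

Call the last four rows $g,x,y,z$. Change the other rows to their values in $\mu'$, in order, by moves to or from $g$. This takes at most $NL$ moves. Evaluating the partial sums at $p=1$ shows that $\nu_g$ stays within $L(L+2)$ of $\mu_g$. So the path stays in $\mathcal I^N$, and $\|U_\nu\|\le4L^2$ along it.

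Next we estimate the cost of a move. For $\nu$ on the path and $u\in\mathcal I$, put

$$\nu^u=\nu+(u-\nu_x)(e_x-e_y),\qquad s_\nu(u)=\log\frac{f(\nu^u+e_x-e_z)}{f(\nu^u)}.$$

Two applications of Lemma 7 give $p_\nu\in\mathcal P$ within $2e^{-3L}$ of $s_\nu$. By (3), $\|p_\nu\|\le CL^{-5}$. By Lemma 6, consecutive points of the path satisfy $\|p_{\nu'}-p_\nu\|\le h+4e^{-3L}$.

Let $i\notin\{x,y,z\}$ and $u=\nu_i$. Rows $i$ and $x$ have equal sums in $\nu^u$, so the numerator in $s_\nu(u)$ equals $f(\nu^u+e_i-e_z)$. Return $x,y$ to their original sums in at most $\Delta$ moves. Lemma 6 gives

$$\left|\log\frac{f(\nu+e_i-e_z)}{f(\nu)}-s_\nu(\nu_i)\right|\le\Delta h.\tag{7}$$

For a step $\nu'=\nu+e_i-e_k$, we have $\nu+e_i-e_z=\nu'+e_k-e_z$. Applying (7) to $(\nu,i)$ and $(\nu',k)$ yields

$$\log\frac{f(\nu')}{f(\nu)}=(U_{\nu'}-U_\nu)(p_\nu)+O\Big(\frac1{L^{10}N}\Big).$$

Summation by parts bounds the total change along the path by

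$$4L^2\cdot CL^{-5}+NL\cdot\frac{CL^2}{L^{10}N}=O(L^{-3}).$$

Another $O(L)$ moves among the last four rows reach $\mu'$. By (3) they contribute $O(L^{-4})$. ∎

### 4.4 Arbitrary Margins

Assume $s\le L$. Fix the row margins $r$, the column margins and a vector of itemset frequencies, and suppose $Z>0$ datasets satisfy them.

Write a dataset as $(A,B)$, where $A$ consists of the $q\le L$ columns that occur in $\mathcal F$. Let $\mathcal A$ be the set of $m\times q$ 0–1 matrices with the required column sums and frequencies. It is closed under row permutations. If $A$ has row sums $a$ and the remaining columns have sums $c$, put

$$\mu=r-a,\qquad f(A)=f(\mu;c),\qquad\pi(A)=f(A)/Z.$$

A *template* partitions the rows into at most $2L^{13}$ blocks, each consisting of all rows whose $r_i$ lies in an interval. The *signature* of $A$ records, for each block, the histogram of the $a_i$ and the first $L+1$ power sums of the $\mu_i$. The members of $\mathcal A$ with a given signature form a *cell* of the template.

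The next lemma says that a random $A$ almost always lies in a cell with no much lighter member.

**Lemma 8.** *There is $\mathcal G\subseteq\mathcal A$ with $\pi(\mathcal G)\ge1-e^{-L^2/100}$ such that each $A\in\mathcal G$ has a template for which*

$$f(A')\ge e^{-L^{12}}f(A)\qquad\text{for every }A'\text{ in the cell of }A.$$

*Proof.* Fix $A$ with $f(A)>0$, and take expectations over its completions $B$. We choose *anchor* rows. The first, $i_1$, has minimum $r_i$. Given $i_p$, let $i_{p+1}$ minimize $r_k$ among the rows $k$ with

$$r_k-r_{i_p}\ge4L\quad\text{and}\quad\mathbb ET_{i_pk}\le8L^8(r_k-r_{i_p}).$$

Stop when there is none. *Segment* $p$ consists of the rows with $r_{i_p}\le r_i<r_{i_{p+1}}$, and the last segment has no upper limit.

Let $\mathcal G$ consist of the $A$ with $f(A)>0$ for which no rows $i,k$ have $a_i>a_k$ with $k$ at least $L^{10}$ segments above $i$.

*The set $\mathcal G$ is large.* Suppose such rows $i,k$ exist. Choose consecutive anchors $l_1,\dots,l_{2t}$ between them, with $t\ge L^{10}/3$, whose margins are at least $4L$ away from $r_i$ and $r_k$.

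Perform the moves from $l_{2j}$ to $l_{2j-1}$ simultaneously. If such a pair has gap $\lambda$ in $r$, its weight in (1) satisfies $W\ge1+\lambda/(2(T+1))$, where $\mathbb ET\le8L^8\lambda$. The logarithm of this bound is convex in $T$. By Jensen's inequality, $f$ grows by a factor of at least

$$\mathbb E\prod W\ge\exp\Big(\sum\mathbb E\log W\Big)\ge\Big(1+\frac1{18L^8}\Big)^t\ge e^{L^2/60}.$$

Now move from $k$ to $l_{2t}$, from each $l_{2j+1}$ to $l_{2j}$, and from $l_1$ to $i$. This restores the anchors. Then make $a_i-a_k-1$ further moves from $k$ to $i$. All these moves are balancing.

The resulting row sums are those obtained by exchanging rows $i,k$ of $A$. That exchange therefore multiplies $f(A)$ by at least $e^{L^2/60}$. For fixed $i,k$ it is a bijection of $\mathcal A$, so $\pi(\mathcal A\setminus\mathcal G)\le m^2e^{-L^2/60}\le e^{-L^2/100}$.

*The template.* Let $A\in\mathcal G$. For each $v=1,\dots,q$, select the first segment containing a row with $a_i\ge v$, if there is one, and the next $L^{10}$ segments. Every row after these has $a_i\ge v$. Hence $a$ is constant on each of the at most $q+1$ maximal runs of unselected segments. Make each run a block.

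A selected segment becomes one *wide* block if it has at least $L^2$ rows and its values of $r$ have range $\lambda\ge4L$. Any other selected segment has at most $L^2$ distinct values of $r$, and we make one block for each. There are at most $2L^{13}$ blocks.

In a wide block, the top row $k$ was not chosen as an anchor, so $\mathbb EH_{i_pk}\ge2\,\mathbb ET_{i_pk}>16L^8\lambda$. By Lemma 4(a), every pair of rows in the block has $\mathbb EH\ge16L^8\lambda-4\lambda$. By Lemma 4(c), with probability at least $1/2$ all these distances, in all wide blocks, are at least half their means. In that event the column sums $b_\Gamma$ of $B$ within each wide block $\Gamma$ satisfy

$$\tau(b_\Gamma)\ge L^8(\lambda+L).\tag{8}$$

*The comparison.* Summing over the column sums within the blocks gives

$$f(A)=\sum_{\sum_\Gamma b_\Gamma=c}\ \prod_\Gamma f(\mu_\Gamma;b_\Gamma).$$

The terms satisfying (8) contribute at least half. Let $A'$ be in the cell of $A$. On a block that is not wide, $r$ or $a$ is constant, so $\mu'_\Gamma$ is a permutation of $\mu_\Gamma$. On a wide block satisfying (8), Theorem 3 applies with interval length $\lambda+L$. Thus $f(A')\ge\frac12e^{-2L^{11}}f(A)$. ∎

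### 4.5 The Lower Bound

*Proof of Theorem 2.* Given a 3-CNF formula, add a new variable $t$ to every clause. Add the clause $\neg t\vee x$ for each original variable $x$. The solutions are now the all-true assignment and, with $t$ false, the original solutions.

Use two rows. For each variable, and for an extra reference variable $o$, create two columns of sum one, representing its two literals. Give this pair of columns frequency zero. Both row sums then equal the number of variables. Interpret a literal as true when its one is not in the same row as that of $o$. For each clause, give frequency zero to the itemset consisting of $o$ and its literals.

Each solution corresponds to exactly two datasets, and the all-true assignment supplies $D$. If the original formula is satisfiable, a sampler with error $1/4$ finds one of its solutions with probability at least $1/4$.

The size $s$ is linear in the formula size, and polynomially many zero columns ensure $s\le(mn)^\gamma$. The first claim follows. The second follows using the sparsification lemma [11]. ∎

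## 5 Algorithms

### 5.1 Preserving Itemset Frequencies

All cells can be counted by dynamic programming. For each template, process the rows of $A$ in order, trying all $2^q$ contents. The state holds the partial column sums, frequencies and signature.

The signature of one block has $e^{O(L^3)}$ possible values. There are therefore $e^{O(L^{16})}$ states over all templates. The tables give the size of each cell, and tracing them backwards samples uniformly from it.

Let $M$ be the number of nonempty cells, counted separately for each template. Choosing one uniformly, and then a uniform member, gives the computable distribution

$$\rho(A)=\frac1M\sum_{\text{templates}}\frac1{|\text{cell of }A|}.$$

By Lemma 8, each $A\in\mathcal G$ has a cell with $Z\ge|\text{cell}|\,e^{-L^{12}}f(A)$. Hence

$$\pi(A)\le K\rho(A)\quad(A\in\mathcal G),\qquad K=\lceil e^{L^{12}}\rceil M.\tag{9}$$

> **Algorithm 1 (Itemset-Moments)**
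>
> **Input:** margins, itemsets $\mathcal F$ with frequencies, accuracy $\varepsilon$
> **Output:** estimate $\hat Z$ and randomized dataset $\hat D$
>
> 1. Set $L=\lceil C+s+\log(mn/\varepsilon)\rceil$ and $\delta=e^{-L}$.
> 2. Compute all cell sizes. If $M=0$, return $\hat Z=0$.
> 3. Draw $t=\lceil K/\delta^3\rceil$ independent matrices $A$ from $\rho$. Let $\hat Z$ be the average of $\hat f(A)/\rho(A)$. If $\hat Z=0$, return it.
> 4. For at most $t$ trials, draw $A$ from $\rho$ and accept it with probability $\min\{1,\hat f(A)/(2K\hat Z\rho(A))\}$.
> 5. Complete the first accepted $A$ by an almost uniform $B$ with margins $(r-a;c)$. Return $\hat Z$ and $(A,B)$, or report failure if none was accepted.

Here $\hat f$ and the completion come from [12], with accuracy $\delta$. Each estimate has failure probability at most $\delta/(2t)$, and zero counts are recognized exactly by a flow computation.

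**Lemma 9.** *Algorithm 1 runs in time $e^{O(L^{16})}$. With probability $1-O(\delta)$ it gives $\hat Z=(1+O(\delta))Z$. If $Z>0$, its dataset is within total variation distance $O(\delta)$ of uniform.*

*Proof.* The time bound and the case $Z=0$ are immediate. At a cost of $\delta$ in probability, replace every inaccurate $\hat f$ by the exact value.

Under $\rho$, the ratio $\pi/\rho$ has mean one. Its part on $\mathcal G$ has variance at most $K$ by (9), and the remaining part has mean at most $\delta^2$. Apply Chebyshev's inequality to the first part and Markov's to the second. The sample average is $1\pm3\delta$ with probability at least $1-2\delta$. This proves the claim about $\hat Z$.

Given such a $\hat Z$, one trial draws and accepts $A$ with probability at most $(1+O(\delta))\pi(A)/(2K)$. By (9), the matching lower bound holds on $\mathcal G$. The accepted matrix is therefore within $O(\delta)$ of $\pi$. All trials fail with probability at most $(1-1/(3K))^t\le\delta$. A draw from $\pi$ followed by a uniform completion is a uniform dataset. ∎

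### 5.2 Soft Constraints, Clusterings and p-Values

*Proof of Theorem 1.* There are at most $(m+1)^s=e^{O(L^2)}$ frequency vectors. For each cluster and each vector, run Algorithm 1 on the margins of that cluster with accuracy $\varepsilon/(Cm)$. Take medians of repeated runs, so that all counts are accurate with probability $1-\varepsilon/C$.

Given their frequency vectors, the clusters are independent and uniform. Convolving their tables estimates the number of datasets with each total frequency vector. All terms are nonnegative and have at most $m$ factors, so the relative error is $O(\varepsilon/C)$.

Choose a total vector with probability proportional to its count times $\exp\{-wh_{\mathcal F}\}$. Trace the convolution backwards to choose the vector of each cluster, and sample each cluster by Algorithm 1. This solves Problem 1.

For Problem 2, record also the frequency of $X$, without penalizing it. The $p$-value is a ratio of two nonnegative weighted sums of the estimated counts, so it has the required relative accuracy. ∎

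When the whole dataset is one sufficiently loose block, the method is polynomial.

**Corollary 10.** *Fix $s$ and $\gamma>0$, and take one cluster. Let $\lambda$ be the range of the row margins and $c$ the sums of the columns outside all the given itemsets. If $m\ge(mn)^\gamma$ and $\tau(c)\ge(\lambda+1)(mn)^\gamma$, the running time in Theorem 1 can be made polynomial in $mn$ and $1/\varepsilon$.*

*Proof.* We may assume $mn$ is large. Take $L=\lceil C+s+\log(mn)\rceil$. Theorem 3 then applies to the entire matrix, with interval length $\lambda+L$.

In Lemma 7, the ratio of $2\Delta$ to the radius $V/L^3$ is now at most $(mn)^{-\gamma/2}$. Degree $O(1/\gamma)$ therefore gives the required error, and the proof of Theorem 3 uses only $O(1/\gamma)$ power sums.

The one-block template with these shorter signatures has polynomially many cells, and $f$ varies by a factor of at most 2 on each. Run Algorithm 1 with this template alone, $K=2M$ and $\delta=\varepsilon/C$. Inequality (9) now holds on all of $\mathcal A$. ∎

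## 6 Conclusions

Up to quasi-polynomial factors, the difficulty of the null model of [10] comes from the total size of the known itemsets. Arbitrary margins, a clustering and any strength of soft constraint can all be accommodated. The reason is that exchanging the constrained columns of two rows either changes the weight smoothly, in which case power sums suffice, or strongly favors one order, in which case there is little left to randomize.

The result concerns complexity. The exponent 16 is not optimized, and the algorithm is not practical. We have not obtained polynomial time for fixed $s$ and all margins, nor a mixing bound for the Metropolis chain of [10].
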